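# Ranking Contiguity Formulations for Political Districting by Branch-and-Cut Proof Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validi, Buchanan, and Lykhovyd [(2022) *Oper. Res.* 70(2):867–892] rank four contiguity formulations for the Hess districting model by linear programming strength. The big-M flow model SHIR is the weakest, and the length-bounded separator model LCUT is the strongest. We rank the same models by the size of their shortest branch-and-cut proofs, allowing general split disjunctions for cutting and branching, and obtain a different order. On every instance, up to polynomial factors, the multicommodity flow model is at least as good as SHIR, SHIR is at least as good as the two separator models, and those two are equivalent. Both gaps can be as large as $2^{n^{1/6-o(1)}}$. In particular, we construct planar instances with $n$ parcels, $\Theta(n)$ districts, bounded degrees and populations, and a tolerance of ±0.5%. On these, SHIR proves infeasibility at the root with $O(n)$ lift-and-project cuts, whereas every proof for LCUT has size $2^{\Omega(n^{1/6}/\log^2 n)}$. The lower bound persists when LCUT is given every inequality that is valid for a single district. The same separations hold for bounding the moment-of-inertia objective on feasible instances. Our results concern shortest proofs, not the running time of a particular solver.

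**Keywords:** political redistricting • contiguity • branch-and-cut • split cuts • extended formulations • lower bounds

## 1. Introduction

A political districting plan divides a state into contiguous districts of nearly equal population. The integer program of Hess et al. (1965) handles population balance and compactness, but contiguity must be added to it. Validi et al. (2022) compare four ways of doing so:

1. SHIR, a flow model with big-M constraints, adapted from Shirabe (2009);
2. MCF, a multicommodity disaggregation of SHIR;
3. CUT, the vertex separator model of Oehrlein and Haunert (2017); and
4. LCUT, which strengthens CUT by using the population upper bound.

They prove that LCUT has the strongest linear programming (LP) relaxation, that CUT and MCF tie, and that SHIR is the weakest.

One of their experiments does not fit this order. On the infeasible county-level instance for Colorado, SHIR finished in under three seconds, while CUT reached the one-hour limit. SHIR finished at the root node only when the solver's presolve and cuts were enabled. A single experiment can have many explanations, but it raises a mathematical question. Which formulation is best once general-purpose cutting planes may be added?

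We answer this question for the size of the shortest branch-and-cut proof. Writing $\succ$ for "is strictly better than," the two rankings are

$$
\begin{aligned}
\text{LP strength (Validi et al. 2022):}\quad & \text{LCUT}\succ\text{CUT}=\text{MCF}\succ\text{SHIR},\\
\text{proof size (this paper):}\quad & \text{MCF}\succ\text{SHIR}\succ\text{CUT}\approx\text{LCUT}.
\end{aligned}
$$

In the second line, $\approx$ means equal up to a polynomial factor. The symbol $\succ$ means never worse by more than a polynomial factor, and better by a factor $2^{n^{1/6-o(1)}}$ on some planar instances with $n$ parcels and $\Theta(n)$ districts.

The lower bound also limits how far the step from CUT to LCUT can be continued. It holds even if we add all inequalities that are valid for a single district. It also survives the canonical-center rule with which Validi et al. settled South Carolina. On our instances, none of these additions makes up for the flow variables of SHIR.

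The reason is that the flow across an edge can equal the *product* of two assignment decisions. We build instances that are infeasible by a short counting argument about such products. Cuts in the flow variables can express this argument. A proof in the assignment variables alone runs into a lower bound from monotone circuit complexity.

## 2. Background and Literature Review

### 2.1. Cuts in Extended Formulations

Bodur et al. (2017) show that split cuts applied to an extended formulation can be stronger than split cuts applied to its projection. Dash et al. (2018) study the effect of adding binary variables. The usefulness of product variables goes back at least to Sherali and Adams (1990).

A gap in proof size is visible in an example of Dadush and Tiwari (2020), a cube with all its corners cut off. Each of its exponentially many constraints must appear in a proof of infeasibility, yet it has a compact extension for which linearly many split cuts suffice. Counting constraints in this way cannot separate two polynomial-size models, such as SHIR and MCF. Moreover, we cannot design our formulations; we can choose only the graph and the populations. We know of no earlier comparison of contiguity formulations by proof size.

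### 2.2. Lower Bounds for Branch-and-Cut

Pudlák (1997) derives lower bounds for Chvátal–Gomory proofs from monotone real circuits, and Dash (2010) extends them to split cuts. Gläser and Pfetsch (2024) handle branching on general disjunctions by a binary search, which we adapt in Appendix B. We phrase these arguments with the *triangles* of Garg et al. (2020).

Our hard combinatorial problem is bipartite matching, for which Cavalar et al. (2025) prove a monotone circuit lower bound of $2^{N^{1/3-o(1)}}$. Appendix A adapts their matching sunflower lemma and the approximation method of Razborov (1985) to triangles, in the spirit of Haken and Cook (1999).

### 2.3. Notation and the Four Models

An instance consists of a graph on a set $V$ of $n$ vertices, populations $p_i\ge0$, bounds $L$ and $U$, a number $k$ of districts, and penalties $w_{ij}$. A *feasible district* is a connected vertex set with population in $[L,U]$. A *feasible plan* partitions $V$ into $k$ feasible districts. Logarithms are to base 2.

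The binary variable $x_{ij}$ assigns vertex $i$ to center $j$, and the cost is $\sum_{i,j}w_{ij}x_{ij}$. The moment-of-inertia objective takes $w_{ij}=p_id_{ij}^2$, where $d$ is Euclidean distance. All four models contain the Hess constraints

$$\sum_{j}x_{ij}=1\quad\forall i,\qquad\qquad \sum_jx_{jj}=k,\tag{1a}$$

$$Lx_{jj}\le\sum_ip_ix_{ij}\le Ux_{jj}\quad\forall j,\qquad\qquad 0\le x_{ij}\le x_{jj}\quad\forall i,j.\tag{1b}$$

The flow models replace each edge by two opposite arcs. Let $\delta^-(i)$ and $\delta^+(i)$ be the arcs entering and leaving $i$.

**SHIR** has continuous variables $f^j\ge0$ for each center $j$, with $f^j(\delta^-(j))=0$ and

$$f^j(\delta^-(i))-f^j(\delta^+(i))=x_{ij},\qquad f^j(\delta^-(i))\le(n-1)x_{ij}\qquad\forall i\ne j.\tag{2}$$

**MCF** has continuous variables $f^{aj}\ge0$ for each center $j$ and each $a\neq j$. They form a flow of value $x_{aj}$ from $j$ to $a$, with $f^{aj}(\delta^-(j))=0$ and

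$$f^{aj}(\delta^-(i))\le x_{ij}\qquad\forall i\ne j.\tag{3}$$

**CUT** and **LCUT** have no extra variables. For distinct $a,j$ and $C\subseteq V\setminus\{a,j\}$, they impose

$$x_{aj}\le\sum_{c\in C}x_{cj}.\tag{4}$$

CUT does so whenever $C$ meets every $a,j$-path. LCUT does so whenever $C$ meets every $a,j$-path of population at most $U$.

Let $\mathcal P_F$ be the LP relaxation of model $F$. Theorem 1 of Validi et al. (2022) states that

$$\mathcal P_{\rm LCUT}\subseteq\mathcal P_{\rm CUT}=\operatorname{proj}_x\mathcal P_{\rm MCF}\subseteq\operatorname{proj}_x\mathcal P_{\rm SHIR}.\tag{5}$$

The proof of their Lemma 3 shows that the *aggregation* $f^j=\sum_{a\ne j}f^{aj}$ maps $\mathcal P_{\rm MCF}$ into $\mathcal P_{\rm SHIR}$.

Our lower bounds apply to stronger versions of these models.

**Definition 1** (Single-District Inequality). An inequality in the variables of one center $j$ is a *single-district inequality* if it holds in both of the following cases:

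1. These variables are all zero.
2. They describe a feasible district in which $j$ is a most populous vertex, with any flow routed from $j$ along a spanning tree of the district.

The model $F^+$ consists of (1a) and all single-district inequalities in the variables of $F$.

Every constraint of $F$ other than (1a) is of this kind, so $F^+$ is at least as strong as $F$. It includes the canonical-center rule, which sets $x_{ij}=0$ when $p_i>p_j$. The model LCUT$^+$ has the strength of the set partitioning relaxation with these centers (cf. Mehrotra et al. 1998), and SHIR$^+$ has the best possible big-M coefficients.

### 2.4. Branch-and-Cut Proofs

A *split disjunction* has the form $\gamma^\top x\le\gamma_0$ or $\gamma^\top x\ge\gamma_0+1$, where $\gamma$ and $\gamma_0$ are integral and may be arbitrarily large. A *split cut* for a polytope is an inequality, possibly involving flow variables, that is valid on both pieces created by such a disjunction. It is a *lift-and-project cut* if the disjunction is $x_{ij}\le0$ or $x_{ij}\ge1$. A *round* is a set of cuts for the polytope left by the preceding rounds.

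**Definition 2** (Branch-and-Cut Proof). Fix $\theta\in\mathbb R\cup\{\infty\}$ such that no feasible plan has cost at most $\theta$. A *proof* for model $F$ is a binary tree whose root receives $\mathcal P_F\cap\{\text{cost}\le\theta\}$. Each node adds a sequence of split cuts, each of which may rely on the earlier ones. An internal node then passes the two pieces of a split disjunction to its children. At a leaf, the final polytope must be empty. The *size* is the number of nodes plus the number of cuts, and $\operatorname{bc}(F)$ is the minimum size.

The case $\theta=\infty$ is a proof of infeasibility. If cuts were forbidden, only projections onto $x$ would matter, and proof sizes would follow the order (5).

## 3. Analysis of the Formulations

### 3.1. Main Results

**Theorem 1.** *For every instance and every $\theta$ as in Definition 2,*

$$\operatorname{bc}(\mathrm{MCF})\le\operatorname{bc}(\mathrm{SHIR})\le(2n^2+3)\operatorname{bc}(\mathrm{CUT}),$$

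$$\operatorname{bc}(\mathrm{LCUT})\le\operatorname{bc}(\mathrm{CUT})\le(2n^2+3)\operatorname{bc}(\mathrm{LCUT}).$$

The next theorem shows that neither inequality in the first line has a polynomial converse.

**Theorem 2.** *For each $N\ge2$, there are three infeasible instances, of types 1, 2, and 3, with $n=34N^2$ and $k=6N^2$. Their graphs are connected and planar with maximum degree 12. Their populations are integers between 4 and 187, the ideal district population is 300, and $(L,U)=(299,301)$. For each entry of Table 1, the following holds.*

1. *If $F$ is marked easy, then $O(n)$ lift-and-project cuts, added in $O(1)$ rounds, make $\mathcal P_F$ empty.*
2. *If $F$ is marked hard, then $\operatorname{bc}(F)\ge\operatorname{bc}(F^+)\ge2^{\Omega(n^{1/6}/\log^2n)}$ for $\theta=\infty$.*

**Table 1.** Difficulty of the Three Types of Instances

| Type | CUT and LCUT | SHIR | MCF |
|---|---|---|---|
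| 1 | hard | easy | easy |
| 2 | hard | hard | easy |
| 3 | hard | hard | hard |

The separations do not depend on infeasibility.

**Theorem 3.** *Each instance of Theorem 2 becomes feasible, and remains planar, when six edges are added. Its vertices can then be placed in two clusters in the plane so that the optimal moment of inertia lies between $9$ and $9+O(1/n)$ and the following holds.*

1. *If $F$ is marked easy, then $O(n)$ lift-and-project cuts, added in $O(1)$ rounds, raise the LP bound to at least 9.*
2. *If $F$ is marked hard, then $\operatorname{bc}(F^+)\ge2^{\Omega(n^{1/6}/\log^2n)}$ already for $\theta=1$.*

We prove Theorem 1 now. Section 4 constructs the instances, Section 5 proves part 1 of Theorems 2 and 3, and Section 6 proves part 2.

### 3.2. Simulating One Model with Another

**Lemma 1.** *Let $(x,f)$ belong to $\mathcal P_{\rm SHIR}$ or $\mathcal P_{\rm MCF}$, fix $j$, and let $D=\{i: x_{ij}>0\}$. All flows with center $j$ vanish on arcs having an end outside $D$. Moreover, $D$ is empty, or it is connected and contains $j$.*

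**Proof.** By aggregation, it suffices to consider SHIR. By (2), a vertex $i\notin D$ other than $j$ has no inflow and no outflow. If $j\notin D$, then $D=\emptyset$ by (1b), and all flow with center $j$ vanishes. This proves the first statement. A component of $D$ that avoids $j$ would therefore receive no flow, whereas summing the equations in (2) over it gives a positive net inflow. □

**Lemma 2.** *Every CUT inequality is a split cut for $\mathcal P_{\rm SHIR}$. Every LCUT inequality is a split cut for $\mathcal P_{\rm CUT}$.*

**Proof.** Split on whether $x_{aj}-\sum_{c\in C}x_{cj}$ is at most 0 or at least 1. We show that the second piece is empty. A point in it has $x_{aj}=x_{jj}=1$ and $x_{cj}=0$ for $c\in C$. For the first statement, this contradicts Lemma 1.

For the second statement, (5) provides a unit flow from $j$ to $a$ that obeys (3). Decompose it into cycles and into paths whose weights sum to one. The paths avoid $C$, so each has population greater than $U$. The total weight of the paths through a vertex $i$ is at most $x_{ij}$. Hence $\sum_ip_ix_{ij}>U$, contradicting (1b). □

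**Proof of Theorem 1.** Substituting $f^j=\sum_af^{aj}$ into the cuts of a SHIR proof gives an MCF proof with the same disjunctions. A CUT proof is also an LCUT proof.

Now take a proof of size $S$ for CUT or LCUT. Its correctness amounts to the infeasibility of at most $2S$ systems of linear inequalities in $\mathbb R^{n^2}$: one for each leaf and two for each cut. By Helly's theorem, each system has an infeasible subsystem of at most $n^2+1$ inequalities. The proof therefore needs at most $2(n^2+1)S$ of the inequalities (4). By Lemma 2, we can add these as cuts at the root of SHIR or CUT, respectively, and then repeat the proof. □

## 4. The Instances

### 4.1. Junctions and Links

Draw $N$ concentric *row circles* about $(0,0)$ and $N$ concentric *column circles* about $(1,0)$, with distinct radii in $[0.9,1]$. Orient them counterclockwise. Row $i$ meets column $j$ twice, in an *upper* crossing $(i,j)$ above the horizontal axis and a *lower* crossing $(i,j)$ below it. On each circle, the $N$ upper crossings are consecutive. The result is a plane digraph with $2N^2$ crossings and $4N^2$ arcs.

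Replace each crossing by a vertex of population 187, called a *junction*. Replace each arc by a *link*, which has two *anchors* $s,t$ and six *connectors* $a_1,a_2,b,a_1',a_2',b'$.

**Table 2.** Populations in a Link

| | $s$ | $t$ | $a_1$ | $a_2$ | $a_1'$ | $a_2'$ | $b$ | $b'$ |
|---|---|---|---|---|---|---|---|---|
| Row link | 120 | 125 | 10 | 41 | 20 | 31 | 4 | 5 |
| Column link | 120 | 122 | 10 | 40 | 20 | 30 | 8 | 7 |

The junction at the tail of the arc is adjacent to $a_1,a_2,b$. The junction at its head is adjacent to $a_1',a_2',b'$. Both $b$ and $b'$ are adjacent to both anchors. Each remaining connector is adjacent to one anchor, and this is the only difference between the types:

- **Type 1:** $a_1,a_2$ are adjacent to $s$, and $a_1',a_2'$ to $t$.
- **Type 2:** $a_1,a_1'$ are adjacent to $s$, and $a_2,a_2'$ to $t$.
- **Type 3:** all four are adjacent to $t$.

Call the resulting graph $\bar G$. To draw a link without crossings, place $b$ and $b'$ on the arc, place $s$ and $t$ on opposite sides of it, and place each other connector on the side of its anchor. Thus $\bar G$ is planar. It is also bipartite between the connectors and the *heavy* vertices (junctions and anchors), each of which has population at least 120.

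There are $2N^2+8\cdot4N^2=34N^2$ vertices. A junction and its two outgoing links have population $187+356+357=900$. With $k=6N^2$, the ideal population is 300, and a tolerance of ±0.5% gives $L=299$ and $U=301$.

### 4.2. Feasible Districts

**Lemma 3.** *Every feasible district of $\bar G$ is of one of two kinds:*

1. *a junction district, consisting of a junction and some of its neighbors; or*
2. *a link district, consisting of the two anchors of a link, one of its pairs $\{a_1,a_2\}$ and $\{a_1',a_2'\}$, and one of $b$ and $b'$.*

*Every link district is feasible and induces a tree.*

**Proof.** Because $187+120>301$, a district containing a junction has no other heavy vertex, so it is of the first kind. Any other district lies within one link. It contains both anchors, because otherwise its population is at most 237.

In a row link, its connectors must then contribute between 54 and 56, of which $b,b'$ supply at most 9. The only subset sum of $\{10,41,20,31\}$ in $[45,56]$ is 51, attained by exactly the two stated pairs. Exactly one of $b,b'$ is then needed.

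In a column link, the connectors contribute between 57 and 59, of which $b,b'$ supply at most 15. The only subset sum of $\{10,40,20,30\}$ in $[42,59]$ is 50, and the same conclusion follows. The last statement is immediate. □

We encode a link district by two bits. Let $\alpha=1$ if it contains $\{a_1,a_2\}$, and let $\beta=1$ if it contains $b$; otherwise these bits are 0. By Lemma 3, a connector left out of its link district can only join the district of its adjacent junction.

Number the links at a junction $T$ as 1 (row, entering), 2 (row, leaving), 3 (column, entering), and 4 (column, leaving). Their bits determine the district of $T$, whose population is

$$300+51(\alpha_1-\alpha_2)+50(\alpha_3-\alpha_4)+(5\beta_1-4\beta_2)+(7\beta_3-8\beta_4).\tag{6}$$

Define the *gain* at $T$ by

$$\Gamma_T=\alpha_2\beta_2+\alpha_4\beta_4-\alpha_1\beta_1-\alpha_3\beta_3.\tag{7}$$

**Lemma 4.** *The population (6) lies in $[299,301]$ if and only if*

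$$\beta_1=\beta_2,\qquad\beta_3=\beta_4,\qquad\alpha_1-\alpha_2=\alpha_4-\alpha_3=:\chi,\qquad\chi(\beta_1-\beta_3)\le0.$$

*In this case, $\Gamma_T=-\chi(\beta_1-\beta_3)\ge0$.*

**Proof.** Suppose that (6) lies in $[299,301]$. The $\beta$-terms sum to at most 12 in absolute value. If $\alpha_1-\alpha_2\ne\alpha_4-\alpha_3$, the $\alpha$-terms sum to at least 50 in absolute value, which is impossible. So the $\alpha$-terms sum to $\chi\in\{-1,0,1\}$.

The term $5\beta_1-4\beta_2$ lies in $\{0,1\}$ if $\beta_1=\beta_2$ and in $\{5,-4\}$ otherwise. The term $7\beta_3-8\beta_4$ lies in $\{0,-1\}$ if $\beta_3=\beta_4$ and in $\{7,-8\}$ otherwise. Unless both equalities hold, their sum is at least 3 in absolute value, which is again impossible.

When the three equalities hold, (6) equals $300+\chi+(\beta_1-\beta_3)$. This lies in $[299,301]$ exactly when $\chi(\beta_1-\beta_3)\le0$. Substitution in (7) gives the gain. □

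Let $T^*$ be the lower junction $(1,1)$. Its *reference state* assigns the bits $(\alpha,\beta)=(0,1),(1,1),(1,0),(0,0)$ to links 1, 2, 3, 4. This state has gain 1. Let $D^*$ be the corresponding district of $T^*$, which contains six of its twelve neighbors.

The graph $G$ of Theorem 2 is obtained from $\bar G$ by deleting the six edges from $T^*$ to vertices outside $D^*$. It is connected, because only one arc of the underlying Eulerian digraph is broken. In $G$, the district of $T^*$ must be a subset of $D^*$. This forces $\alpha_1=\beta_3=0$ and $\alpha_2=\beta_2=1$, so

$$\Gamma_{T^*}\ge1\quad\text{in }G.\tag{8}$$

Every link leaves one junction and enters one, so the gains of any plan sum to zero. By Lemma 4 and (8), $G$ has no feasible plan.

### 4.3. Partitions from Permutations and Colorings

Take permutations $\pi,\tau$ of $\{1,\dots,N\}$ and a *coloring* $y=(\rho,\kappa)\in\{0,1\}^N\times\{0,1\}^N$. Define bits as follows.

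- On row $i$, set $\beta=\rho_i$. Set $\alpha=1$ exactly on the directed path from the lower junction $(i,\tau(i))$ to the upper junction $(i,\pi(i))$.
- On column $j$, set $\beta=\kappa_j$. Set $\alpha=1$ exactly on the directed path from the upper junction $(\pi^{-1}(j),j)$ to the lower junction $(\tau^{-1}(j),j)$.

These bits define a partition $Q(\pi,\tau,y)$ of $\bar G$ into $k$ sets, each inducing a tree. The three equalities of Lemma 4 hold at every junction. We have $\chi=1$ at the upper junctions $(i,\pi(i))$, $\chi=-1$ at the lower junctions $(i,\tau(i))$, and $\chi=0$ elsewhere. Lemma 4 gives the following.

**Remark 1.** The only districts of $Q(\pi,\tau,y)$ that violate the population bounds are those of the upper junctions $(i,\pi(i))$ with $\rho_i>\kappa_{\pi(i)}$ and the lower junctions $(i,\tau(i))$ with $\rho_i<\kappa_{\tau(i)}$.

### 4.4. The Feasible Instances

Theorem 3 uses the graph $\bar G$. Take two disks of diameter $1/n$ at distance 1 from each other. Place the vertices of $D^*$ in one disk and all other vertices in the other. Let $m(x)$ be the sum of $p_ix_{ij}$ over pairs $i,j$ in different disks. The total population is less than $53n$, so every $x$ satisfying (1a)–(1b) obeys

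$$m(x)\le\operatorname{cost}(x)\le(1+2/n)^2\,m(x)+53/n.\tag{9}$$

Let $\pi$ and $\tau$ be the identity, and let $y=0$. By Remark 1, $Q(\pi,\tau,y)$ is a feasible plan. Take the junctions and the anchors $t$ as centers. Only two vertices are assigned across the disks, namely $b'$ of link 1 and $b$ of link 2 at $T^*$. Hence $m(x)=9$, and the optimum is at most $9+O(1/n)$.

**Lemma 5.** *Suppose that $x\ge0$ assigns $T^*$ and all vertices of its four links integrally to pairwise disjoint feasible districts of $\bar G$. Then $m(x)+9\Gamma_{T^*}\ge9$.*

**Proof.** By Lemma 4, we may assume that $\Gamma_{T^*}=0$, so the bits differ from the reference state. By the same lemma, some $\alpha$ differs, or both $\beta_1,\beta_2$ differ, or both $\beta_3,\beta_4$ differ. The district $D$ of $T^*$ therefore differs from $D^*$ in connectors of total population at least 9.

If $T^*$ or an anchor of its links is assigned across the disks, then $m(x)\ge120$. Otherwise, every connector in the symmetric difference of $D$ and $D^*$ is assigned across the disks. □

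In a feasible plan, the gains are nonnegative and sum to zero, so $\Gamma_{T^*}=0$. Lemma 5 and (9) show that the optimum is at least 9.

## 5. Short Proofs from Flow Variables

The next lemma is a form of sequential convexification (Balas et al. 1993).

**Lemma 6.** *Let $P$ be a polytope on which $0\le x\le1$, and let $J$ be a set of $x$-variables. Suppose that a linear inequality $g\ge0$ holds at every point of $P$ that is integral on $J$. Then it can be obtained with fewer than $2^{|J|}$ lift-and-project cuts in $|J|$ rounds.*

**Proof.** Write $J=\{x_1,\dots,x_r\}$. For a binary string $\xi$ of length at most $r$, let

$$\Delta_\xi=\sum_{i:\,\xi_i=0}x_i+\sum_{i:\,\xi_i=1}(1-x_i).$$

For sufficiently large $M$ and every $\xi$ of length $r$, the inequality $g+M\Delta_\xi\ge0$ holds at all vertices of $P$, and hence on $P$. Given the inequalities for $\xi0$ and $\xi1$, the inequality for $\xi$ is a lift-and-project cut on the next variable. The empty string gives $g\ge0$. □

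**Proof of part 1 of Theorems 2 and 3.** It suffices to treat SHIR on type 1 and MCF on type 2, because substitution transfers cuts from SHIR to MCF. Distances below are numbers of edges in $\bar G$, and $B(v,r)$ is the ball of radius $r$ about $v$. Balls of constant radius have constant size.

**Claim 1.** *After $O(n)$ cuts in $O(1)$ rounds, $x_{vc}=0$ whenever $v\notin B(c,4)$.*

*Proof.* Let $v$ and $c$ be at distance exactly 5, and let $J=\{x_{uc}:u\in B(v,5)\}$. Suppose that a point is integral on $J$ and has $x_{vc}=1$. Lemma 1 gives a $v,c$-path on which $x_{uc}>0$. Its first six vertices have $x_{uc}=1$, and three of them are heavy. Their population is at least 360, contradicting (1b). Thus Lemma 6 yields $x_{vc}\le0$, and there are $O(n)$ such pairs. For larger distances, $x_{vc}=0$ then follows from Lemma 1. ■

Next, we write the product $\alpha\beta$ of a link $e$ as a linear function $\varphi_e$. The function must work for every choice of center. Denote net flows by $g^c(u,v)=f^c_{uv}-f^c_{vu}$ and $g^{ac}(u,v)=f^{ac}_{uv}-f^{ac}_{vu}$. Let $\varphi_e$ be the sum of the five terms in the appropriate column of Table 3.

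**Table 3.** The Terms of $\varphi_e$

| Center | SHIR, type 1 | MCF, type 2 |
|---|---|---|
| $t$ | $\tfrac12g^t(t,b)-x_{bt}$ | $g^{a_1t}(t,b)$ |
| $s$ | $2x_{bs}-\tfrac12g^s(s,b)$ | $g^{a_2s}(s,b)$ |
| $a_1$ | $g^{a_1}(b,t)$ | $g^{a_2a_1}(s,b)$ |
| $a_2$ | $g^{a_2}(b,t)$ | $g^{a_1a_2}(t,b)$ |
| $b$ | $g^b(s,a_1)$ | $g^{a_1b}(s,a_1)$ |

For a junction $T$, let $J_T=\{x_{vc}:c\in B(T,7),\ v\in B(c,4)\}$.

**Claim 2.** *Consider an LP point that satisfies the cuts of Claim 1 and is integral on $J_T$. It assigns $T$ and all vertices of its four links integrally to pairwise disjoint feasible districts. Each of these links $e$ has $\varphi_e=\alpha_e\beta_e$.*

*Proof.* For $c\in B(T,7)$, all variables $x_{vc}$ are integral. By Lemma 1 and (1b), they vanish or describe a feasible district. These districts are disjoint by (1a). By Claim 1, they cover $B(T,3)$, which contains the four links.

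Let $c$ be the center of the link district of $e$. Any other vertex of $e$ either is not a center or is the center of a junction district, which contains no anchor. By Lemma 1, all terms in Table 3 vanish except possibly the term for $c$.

The link district is a tree, so conservation determines the net flow on each of its edges, directed away from $c$. In SHIR, this is the number of district vertices beyond the edge. In MCF, it is 1 if the destination is a district vertex beyond the edge, and 0 otherwise. We check each center.

- If $c=t$, the SHIR term is $\frac12\beta(2+2\alpha)-\beta=\alpha\beta$. The MCF term is 1 exactly when $b$ and $a_1$ are present.
- If $c=s$, the SHIR term is $2\beta-\frac12\beta(4-2\alpha)=\alpha\beta$. The MCF term is 1 exactly when $b$ and $a_2$ are present.
- If $c\in\{a_1,a_2\}$, then $\alpha=1$ and the term is $\beta$.
- If $c=b$, then $\beta=1$ and the term is $\alpha$.
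- If $c\in\{a_1',a_2',b'\}$, then $\alpha\beta=0$ and there is no term. ■

Let $\Phi_T$ be the linear function obtained from (7) by replacing each product with the corresponding $\varphi_e$. Then $\sum_T\Phi_T$ is identically zero. By Claim 2 and Lemmas 4 and 6, each inequality $\Phi_T\ge0$ can be obtained with $O(1)$ cuts. All junctions can share the same $O(1)$ rounds.

In $G$, inequality (8) similarly yields $\Phi_{T^*}\ge1$, and the polytope becomes empty. In $\bar G$, Lemma 5 yields $m(x)+9\Phi_{T^*}\ge9$. The other cuts imply $\Phi_{T^*}\le0$, so the LP bound is at least 9 by (9). □

## 6. Lower Bounds

### 6.1. Test Points

Let $X$ be the set of permutations of $\{1,\dots,N\}$. Let $Y$ be the set of colorings with

$$\rho_1=1,\qquad\kappa_1=0,\qquad\sum_{i\ge2}\rho_i\ge\sum_{j\ge2}\kappa_j.$$

For each $y\in Y$, fix a permutation $\tau_y$ with $\tau_y(1)=1$ and $\kappa_{\tau_y(i)}\le\rho_i$ for all $i$. Define the *conflict sets*

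$$R_{ij}=\{(\pi,y)\in X\times Y:\ \pi(i)=j,\ \rho_i=1,\ \kappa_j=0\}.$$

The *test point* $z(\pi,y)$ represents the partition $Q(\pi,\tau_y,y)$. Its centers are the junctions and the anchors $t$, which are the most populous vertices of their districts. Any flow is routed along the districts' trees.

**Lemma 7.** *Let $F$ be marked hard, in the setting of Theorem 2 or Theorem 3.*

1. *For each constraint of $F^+$, and for the constraint $\operatorname{cost}\le\theta$, the pairs $(\pi,y)$ whose test points violate it are contained in a single conflict set.*
2. *Each coordinate of $z(\pi,y)$ depends only on $\pi$ or only on $y$.*

**Proof.** The junction $T^*$ is always in its reference state. Thus all districts are connected in $G$, and $m(x)=0$. In Theorem 3, the cost is therefore at most $53/n<1$. Constraints (1a) always hold. By Remark 1, the only district that can be infeasible is that of an upper junction $(i,j)$, and only when $(\pi,y)\in R_{ij}$. Definition 1 now gives the first statement.

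Each bit $\beta$ depends only on $y$. The bit $\alpha$ depends only on $\pi$ for a link between two upper junctions. It depends only on $\tau_y$ for a link between two lower junctions, and it is constant for the remaining links. It therefore suffices to show that each coordinate depends on at most one bit.

This is clear for the $x$-variables. It also holds for flows in junction districts, which are stars, and for SHIR flows on arcs into the leaves $a_1,a_2,a_1',a_2'$ of a link district.

In type 2, exactly one such leaf is attached to $s$, whatever the value of $\alpha$. So the SHIR flows on $(t,b)$ and $(b,s)$ are $3\beta$ and $2\beta$. In type 3, they are $2\beta$ and $\beta$. The same formulas hold for $b'$, with $1-\beta$ in place of $\beta$.

Finally, consider MCF on type 3. The path from $t$ to $s$ depends only on $\beta$. Every other path in a link district is a single arc, used exactly when its destination is present. □

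### 6.2. From Proofs to Triangles

For $W\subseteq X\times Y$, let $W(\pi)=\{y:(\pi,y)\in W\}$.

**Definition 3** (Triangle Derivation). The set $W$ is a *triangle* if its slices $W(\pi)$ are totally ordered by inclusion. Let $\mathcal H$ be a family of triangles, always taken to include $\emptyset$. A *derivation* from $\mathcal H$ is a sequence of triangles ending with $X\times Y$. Each term must be contained in the union of two sets that are earlier terms or members of $\mathcal H$.

Conflict sets are triangles, and so are complements of triangles. The next two propositions are proved in Appendices A and B.

**Proposition 1.** *Let $\omega=\lfloor N^{1/3}/\log N\rfloor$. For large $N$, every derivation from the conflict sets has length at least $2^{\omega-1}$.*

**Proposition 2.** *Let $Z$ be a triangle with complement $Z^c$. Suppose that there are derivations of length $\ell_0$ from $\mathcal H\cup\{Z^c\}$ and of length $\ell_1$ from $\mathcal H\cup\{Z\}$. Then there is a derivation from $\mathcal H$ of length at most $6N\ell_0+\ell_1$.*

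**Proof of part 2 of Theorems 2 and 3.** Take a proof of size $S$ for $F^+$, and let $q=O(n^3)$ be the number of variables. For a linear inequality $g\le0$, define its *violation set*

$$\operatorname{Viol}(g)=\{(\pi,y):g(z(\pi,y))>0\}.$$

By Lemma 7, $g(z(\pi,y))$ is a function of $\pi$ plus a function of $y$. Hence every violation set is a triangle. For a node $v$, let $\mathcal H_v$ consist of the conflict sets and the violation sets of the branching inequalities on the path to $v$.

**Claim 3.** *For each leaf $v$, there is a derivation from $\mathcal H_v$ of length at most $(2q+3)S$.*

*Proof.* We derive the violation sets of the cuts on the path to $v$, in order. Consider a cut $g\le0$ and one side of its disjunction. The current constraints, this side, and $g>0$ are inconsistent. By Helly's theorem and Farkas' lemma, some nonnegative combination $h\le0$ of at most $q+1$ current constraints implies $g\le0$ on this side.

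The violation set of a sum lies in the union of the violation sets of its summands. Taking partial sums and using Lemma 7, we obtain $\operatorname{Viol}(h)$ in at most $q+1$ steps. We obtain $\operatorname{Viol}(h')$ for the other side in the same way.

Every test point has integral $x$, so it lies on one of the two sides. Hence $\operatorname{Viol}(g)\subseteq\operatorname{Viol}(h)\cup\operatorname{Viol}(h')$, and each cut takes at most $2q+3$ steps. At the leaf, $1\le0$ can be treated as one more cut. Its violation set is $X\times Y$. ■

Let $\eta=\log(6N+1)$. We show by induction that a node $v$ with $\sigma$ leaves in its subtree has a derivation from $\mathcal H_v$ of length at most $(2q+3)S\sigma^\eta$. Claim 3 is the base case.

At an internal node, the two branching inequalities have complementary violation sets. Suppose that the children have $\sigma_0\le\sigma_1$ leaves. Proposition 2 completes the induction, because

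$$6N\sigma_0^\eta+\sigma_1^\eta\le(\sigma_0+\sigma_1)^\eta.$$

Here, equality holds when $\sigma_1=\sigma_0$, and the right side grows faster in $\sigma_1$.

At the root, Proposition 1 gives $(2q+3)S^{1+\eta}\ge2^{\omega-1}$. Therefore,

$$\log S=\Omega(\omega/\log N)=\Omega(n^{1/6}/\log^2n).\qquad\square$$

## 7. Conclusion

LP strength and proof size rank the four contiguity models differently. Each CUT inequality costs SHIR one split cut, and each LCUT inequality costs CUT one split cut. The flow variables are much harder to replace. On our instances, the assignment variables do not match them even when every single-district inequality is available.

We do not claim that this mechanism explains the Colorado experiment, or that current solvers would find our short proofs. The constants in Section 5 are large, the number of districts grows linearly with $n$, and the geometry in Theorem 3 is artificial. We leave open whether the separations hold for a fixed number of districts with bounded vertex populations, and whether the exponent $1/6$ can be raised.

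## Appendix A. Proof of Proposition 1

A *cell* is a pair $(i,j)$ of a row and a column, and a *line* is a row or a column. A *matching* is a set of cells with no common line; permutations are viewed as matchings. Let $V(M)$ be the lines used by a matching $M$, and let $M[S]$ be its cells with both lines in $S$.

Let $\nu$ be the uniform measure on all $2^{2N}$ colorings. Call row $i$ *safe* if $\rho_i=0$, and call column $j$ *safe* if $\kappa_j=1$. Let $\operatorname{Ok}(M)$ be the set of colorings in which every cell of $M$ has a safe line.

We use one external result, which builds on Alweiss et al. (2021) and Park and Pham (2024).

**Theorem A.1** (Bell 2023, Theorem 3). *Let $\mathcal S$ be a family of subsets of a finite set, each of size at most $r$, and let $\zeta,\varepsilon\in(0,1)$. Suppose that $\sum_{A\in\mathcal A}\zeta^{|A|}>1/2$ for every family $\mathcal A$ such that each member of $\mathcal S$ contains a member of $\mathcal A$. Select each element independently with probability at least $48\zeta\log(r/\varepsilon)$. Then the selected set contains a member of $\mathcal S$ with probability greater than $1-\varepsilon$.*

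The following lemma is a variant of Lemma 2 of Cavalar et al. (2025).

**Lemma A.1.** *Let $\ell\ge1$, $\varepsilon\in(0,1)$, and $\lambda\ge192\log(2\ell/\varepsilon)$. Let $\mathcal F$ be a family of more than $(\ell\lambda^2)^\ell$ matchings of size $\ell$. Then there are a nonempty $\mathcal F'\subseteq\mathcal F$ and a matching $K$ with $|K|<\ell$, contained in every member of $\mathcal F'$, such that*

$$\nu\Big(\operatorname{Ok}(K)\setminus\bigcup_{M\in\mathcal F'}\operatorname{Ok}(M)\Big)\le\varepsilon.$$

**Proof.** For a set $S$ of lines and a matching $K$, define

$$\mathcal F(S,K)=\{M\in\mathcal F:\ S\subseteq V(M),\ M[S]=K\}.$$

Choose $(S,K)$ to maximize $|\mathcal F(S,K)|\,\lambda^{|S|}\ell^{|K|}$, and put $\mathcal F'=\mathcal F(S,K)$. The pair $(\emptyset,\emptyset)$ shows that the maximum exceeds $\lambda^{2\ell}\ell^\ell$. Hence $|\mathcal F'|\ge2$ and $|K|<\ell$.

Let $A$ be a set of lines disjoint from $S$. If $M\in\mathcal F'$ and $A\subseteq V(M)$, then $K'=M[S\cup A]$ consists of $K$ and some number $h$ of new cells. Each new cell pairs a different line of $A$ with one of at most $\ell$ lines of the opposite kind in $S\cup A$. There are thus at most $\binom{|A|}{h}\ell^h$ choices of $K'$. By maximality, each satisfies

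$$|\mathcal F(S\cup A,K')|\le|\mathcal F'|\,\lambda^{-|A|}\ell^{-h}.$$

Summing over $h$, at most a fraction $(2/\lambda)^{|A|}$ of the matchings $M\in\mathcal F'$ have $A\subseteq V(M)\setminus S$. This also holds trivially if $A$ meets $S$.

By a union bound, the family $\{V(M)\setminus S:M\in\mathcal F'\}$ satisfies the hypothesis of Theorem A.1 with $\zeta=2/\lambda$ and $r=2\ell$. Lines are safe independently with probability $1/2\ge48\zeta\log(r/\varepsilon)$. So, with probability at least $1-\varepsilon$, some $M\in\mathcal F'$ has all its lines outside $S$ safe. Every cell of $M\setminus K$ has such a line. If the coloring also lies in $\operatorname{Ok}(K)$, it therefore lies in $\operatorname{Ok}(M)$. □

**Proof of Proposition 1.** Set

$$\varepsilon_\ell=2^{-5\omega-4}(2N^2)^{-\ell}\quad(0\le\ell\le2\omega),\qquad\varepsilon=\varepsilon_{2\omega},\qquad\lambda=192\log(4\omega/\varepsilon).$$

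Then $\lambda=O(N^{1/3})$, so $8\omega\lambda^2\le N$ for large $N$.

We process the terms of the derivation in order, maintaining sets $X'\subseteq X$ and $Y'\subseteq Y$ that are initially $X$ and $Y$. Call a triangle $W$ *covered* if, for each $\pi\in X'$, there is $K\subseteq\pi$ with $|K|\le\omega$ and

$$W(\pi)\cap Y'\cap\operatorname{Ok}(K)=\emptyset.$$

The set $R_{ij}$ is covered: take $K=\{(i,j)\}$ if $\pi(i)=j$, and $K=\emptyset$ otherwise. Covered triangles remain covered when $X'$ and $Y'$ shrink.

Let the next term $W$ lie in the union of two covered triangles. For $\pi\in X'$, put $Y_\pi=W(\pi)\cap Y'$. These sets form a chain. Call $K\subseteq\pi$ *adequate* for $\pi$ if $|K|\le2\omega$ and

$$\nu(Y_\pi\cap\operatorname{Ok}(K))\le\varepsilon_{|K|}.$$

The union of the matchings supplied by the two covered triangles is adequate. Let $K_\pi$ be an adequate matching of minimum size, and let $\mathcal F_\ell$ be the set of matchings $K_\pi$ of size $\ell$.

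**Claim A.1.** *We have $|\mathcal F_\ell|\le(\ell\lambda^2)^\ell$ for $1\le\ell\le2\omega$.*

*Proof.* Otherwise, take $\mathcal F'$ and $K$ from Lemma A.1. Among the permutations with $K_\pi\in\mathcal F'$, choose $\pi$ with $Y_\pi$ smallest. Because the slices form a chain, $\nu(Y_\pi\cap\operatorname{Ok}(M))\le\varepsilon_\ell$ for every $M\in\mathcal F'$. Also, $|\mathcal F'|\le N^{2(\ell-|K|)}$. Thus,

$$\nu(Y_\pi\cap\operatorname{Ok}(K))\le\varepsilon+N^{2(\ell-|K|)}\varepsilon_\ell\le(2N^2)^{\ell-|K|}\varepsilon_\ell=\varepsilon_{|K|}.$$

So $K\subsetneq K_\pi$ is adequate for $\pi$, a contradiction. ■

Delete from $X'$ every $\pi$ with $|K_\pi|>\omega$. A uniform permutation contains a given matching of size $\ell\le N/2$ with probability at most $(2/N)^\ell$. By Claim A.1, the deleted fraction of $X$ is at most

$$\sum_{\ell=\omega+1}^{2\omega}(2\ell\lambda^2/N)^\ell\le\sum_{\ell>\omega}2^{-\ell}=2^{-\omega}.$$

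For each remaining $\pi$, delete $Y_\pi\cap\operatorname{Ok}(K_\pi)$ from $Y'$. The deleted sets with a common value $K_\pi=K$ form a chain, so their union has measure at most $\varepsilon_{|K|}$. The total deleted measure is at most

$$\sum_{\ell=0}^{\omega}N^{2\ell}\varepsilon_\ell\le2^{-5\omega-3}.$$

The triangle $W$ is now covered.

Suppose that the derivation has fewer than $2^{\omega-1}$ terms. Then more than half of $X$ survives, including some $\pi$ with $\pi(1)\ne1$. Because $X\times Y$ is covered, there is $K\subseteq\pi$ with $|K|\le\omega$ such that all of $Y\cap\operatorname{Ok}(K)$ has been deleted. Hence

$$\nu(Y\cap\operatorname{Ok}(K))<2^{-4\omega-4}.\tag{A.1}$$

Choose sets $I,J\subseteq\{2,\dots,N\}$ of size $2\omega$ that contain, respectively, all rows and all columns of $K$ other than 1. Fix $4\omega+2$ colors as follows:

- Set $\rho_1=1$ and $\kappa_1=0$.
- For $i\in I$, set $\rho_i=0$ exactly when $K$ uses row $i$.
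- For $j\in J$, set $\kappa_j=1$ exactly when $K$ uses column $j$.

Because $(1,1)\notin K$, every completion of these colors lies in $\operatorname{Ok}(K)$. Moreover, $\sum_{i\in I}\rho_i\ge\omega\ge\sum_{j\in J}\kappa_j$. By symmetry between the remaining rows and columns, at least half of the completions lie in $Y$. Thus $\nu(Y\cap\operatorname{Ok}(K))\ge2^{-4\omega-3}$, contradicting (A.1). □

## Appendix B. Proof of Proposition 2

This argument recasts the binary search of Gläser and Pfetsch (2024) in terms of triangles.

Order $Y$ so that every slice $Z(\pi)$ is an initial segment. Let $u(y)$ be the position of $y$, counted from zero, and let $v(\pi)=|Z(\pi)|$. Then

$$Z=\{(\pi,y):u(y)<v(\pi)\}.$$

Because $|Y|<2^{2N}$, both numbers can be written with $2N$ binary digits. Let $u_h$ and $v_h$ be the numbers formed by their first $h$ digits. Define

$$Z_h=\{(\pi,y):u_h(y)<v_h(\pi)\},\qquad E_h=Z_{h+1}\setminus Z_h.$$

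Then $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_{2N}=Z$. A pair lies in $E_h$ exactly when $u_h(y)=v_h(\pi)$ and the next digits of $u(y)$ and $v(\pi)$ are 0 and 1, respectively.

For a triangle $W$, put $W^h=Z_h\cup(W\cap E_h)$.

**Claim B.1.** *The set $W^h$ is a triangle.*

*Proof.* The slice $W^h(\pi)$ contains $\{y:u_h(y)<v_h(\pi)\}$ and is contained in $\{y:u_h(y)\le v_h(\pi)\}$. Slices with different values of $v_h(\pi)$ are therefore nested. For a common value, the part of the slice with $u_h(y)=v_h(\pi)$ is either empty or the intersection of $W(\pi)$ with a fixed set. These parts are nested as well. ■

Assume that $Z_h$ has been obtained. Apply the map $W\mapsto W^h$ to the given derivation from $\mathcal H\cup\{Z^c\}$. This map preserves unions and inclusions, and

$$(Z^c)^h=Z_h,\qquad H^h\subseteq Z_h\cup H\quad\forall H\in\mathcal H,\qquad(X\times Y)^h=Z_{h+1}.$$

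Before each transformed term, insert the at most two triangles $H^h$ that it needs. This obtains $Z_{h+1}$ in at most $3\ell_0$ steps. Repeating for $h=0,\dots,2N-1$ obtains $Z$ in at most $6N\ell_0$ steps. Finally, append the given derivation from $\mathcal H\cup\{Z\}$. □
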